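# Optimum Overflow Thresholds in Universal Source Coding with Errors: Tilted, Markov and Memoryless Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable-length source coding with error probability at most $\varepsilon$ and overflow probability at most $\delta$ is considered, where $\delta>0$ and $\varepsilon+\delta<1$. For a known source the optimum overflow threshold is governed by the sum $\varepsilon+\delta$. We show that it is governed by $\delta/(1-\varepsilon)$ when one code must serve the tilted sources $P_\beta\propto P^\beta$, $1\le\beta\le1+w$, where $0<w\le1$. We first derive finite blocklength bounds for an arbitrary discrete distribution $P$. For the worst source of the family, they match up to a constant depending only on $\varepsilon$, $\delta$ and $w$. Next, we prove a second-order converse for almost every tilt of any general source whose entropy grows at most linearly. We then treat finite-alphabet memoryless and Markov sources with positive probabilities. For almost every such source, the optimum universal second-order threshold is $\sqrt V\,Q^{-1}(\delta/(1-\varepsilon))$, so universality costs order $\sqrt n$ whenever $\varepsilon$ and the varentropy $V$ are positive. If the error constraint holds over the class at every blocklength, the negative second-order term of the mean codeword length also disappears. Finally, for positive non-uniform memoryless sources, we determine the minimax third-order term on compact classes with nonempty interior, and the best threshold at one prescribed source under a universal error constraint.

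## I. Introduction

Variable-length source codes are usually judged by their mean codeword length or by their overflow probability, that is, the probability that the codeword length exceeds a threshold. Kontoyiannis and Verdú [1] analyzed the optimum overflow threshold of codes without error. For codes with error probability up to $\varepsilon$, the first-order mean length was studied by Han [2] and by Koga and Yamamoto [3]. Kostina, Polyanskiy and Verdú [4] found that its second-order term is negative. The overflow threshold of such codes was determined by Saito and Matsushima [5] to the first order and by Nomura and Yagi [6] to the second order. For a memoryless source with entropy $H$ and varentropy $V$, the optimum threshold at overflow probability $\delta$ is

$$nH+\sqrt{nV}\,Q^{-1}(\varepsilon+\delta)+o(\sqrt n),\tag{1.1}$$

where $Q$ is the standard Gaussian tail function.

These gains come from discarding the least likely sequences, of total probability $\varepsilon$, and this requires knowing the source. Without errors, such knowledge is worth only $O(\log n)$ code symbols for memoryless and Markov sources [7], [8]. It is natural to expect the same when errors are allowed.

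In this paper, we show that this expectation is false. For universal codes, (1.1) is replaced by

$$nH+\sqrt{nV}\,Q^{-1}\!\Big(\frac{\delta}{1-\varepsilon}\Big)+o(\sqrt n).\tag{1.2}$$

This is the performance of an encoder that discards its input with probability $\varepsilon$ without looking at it. Our main result, Theorem 3.2, is a converse that needs neither stationarity nor a central limit theorem. For any discrete distribution $P$, no code improves on blind discarding by more than a constant number of symbols on all the tilted sources $P_\beta\propto P^\beta$, $1\le\beta\le1+w$. These sources all have the same optimum code without error. The loss is therefore caused entirely by the error constraint.

The closest earlier results are [6], for a known source, and the universal third-order analysis of Kosut and Sankar [7], for $\varepsilon=0$. Kuzuoka [9] considered universal codes with errors under the mean length criterion. Converses for almost every source go back to Rissanen [10]. The fact that tilted sources order sequences in the same way is central in Beirami et al. [11]. Our converse also borrows an idea from statistics. A useful set of discarded sequences resembles a relevant subset in the sense of Buehler [12], and we rule it out by a prior that matches posterior and sampling probabilities. Matching priors of a fixed level have been constructed by fixed-point arguments in [13], [14], and Lemma 3.1 is a tool of that kind.

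Section II gives the problem setting and earlier results. Section III contains the finite blocklength bounds, and Section IV applies them to general sources. Section V treats Markov and memoryless classes, Section VI refines the memoryless case, and Section VII concludes.

## II. Universal Variable-Length Coding Allowing Errors

### A. Problem Setting

Let $\mathcal X$ be finite or countably infinite. A general source $\mathbf X=\{X^n\}$ is any sequence of distributions $P_{X^n}$ on $\mathcal X^n$. Let $u_1,u_2,\dots$ be the nonempty strings over a code alphabet of size $K\ge2$, listed in order of length $l(\cdot)$. Logarithms are to the base $K$, except for $\ln$. We have

$$k<K^{l(u_k)+1},\qquad l(u_k)\le l(u_{k+1})\le\log k+1.\tag{2.1}$$

A code consists of an encoder $\varphi_n$ from $\mathcal X^n$ to these strings and a decoder $\psi_n$. No prefix condition is imposed. The encoder may be randomized.

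**Definition 2.1.** When $X^n$ has distribution $P$, set
$$\varepsilon_n(P):=\Pr\{\psi_n(\varphi_n(X^n))\ne X^n\},\qquad \delta_n(\eta|P):=\Pr\{l(\varphi_n(X^n))>\eta\}.$$
The overflow threshold $\eta_n(\delta|P)$ is the least integer $\eta$ with $\delta_n(\eta|P)\le\delta$.

Throughout, $\varepsilon\ge0$, $\delta>0$, $\varepsilon+\delta<1$, and
$$\alpha:=\frac{\delta}{1-\varepsilon}.$$
Note that $\varepsilon+\delta-\alpha=\varepsilon(1-\alpha)$, which is positive if $\varepsilon>0$.

**Definition 2.2.** A code sequence *attains* $L$ on $\mathbf X$ at $(\varepsilon,\delta,R)$ if
$$\limsup_{n\to\infty}\varepsilon_n(P_{X^n})\le\varepsilon,\qquad\limsup_{n\to\infty}\delta_n(nR+\sqrt nL\,|P_{X^n})\le\delta.$$
It attains $L$ *optimistically* if both conditions hold along a common subsequence.

**Definition 2.3.** For $\beta\ge1$, the tilt of $P$ is $P_\beta(\mathbf x):=P(\mathbf x)^\beta/Z(\beta)$, where $Z(\beta):=\sum_{\mathbf x}P(\mathbf x)^\beta$. For finite alphabets we also allow $0<\beta<1$. We write $\mathbf X_\beta$ for the general source $\{(P_{X^n})_\beta\}$.

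The variational distance of $P$ and $P'$ means $\sup_A|P(A)-P'(A)|$. The divergence $D(\cdot\|\cdot)$ is measured in nats.

### B. Previous Results

For $0<\gamma<1$, the smooth max entropy is $H^\gamma(P):=\min\{\log|A|:P(A)\ge1-\gamma\}$. Write $\imath_P(\mathbf x):=-\log P(\mathbf x)$. Counting sequences gives the standard relations

$$P\{\imath_P>t\}\le\gamma\ \Longrightarrow\ H^\gamma(P)\le t,\tag{2.2}$$
$$P\{\imath_P>H^\gamma(P)+s\}\le\gamma+K^{-s}.\tag{2.3}$$

Define
$$\overline H_\gamma(R|\mathbf X):=\inf\Big\{L:\limsup_{n\to\infty}\Pr\{-\log P_{X^n}(X^n)>nR+\sqrt nL\}\le\gamma\Big\},$$
and define $\overline H^*_\gamma(R|\mathbf X)$ in the same way with $\liminf$. The following theorems are quoted for comparison and are not used in the proofs.

**Theorem 2.1 (Nomura and Yagi [6]).** Over deterministic codes designed for $\mathbf X$, the infimum of the values $L$ attained at $(\varepsilon,\delta,R)$ is $\overline H_{\varepsilon+\delta}(R|\mathbf X)$. In the optimistic sense it is $\overline H^*_{\varepsilon+\delta}(R|\mathbf X)$.

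**Theorem 2.2 (Kostina, Polyanskiy and Verdú [4]).** For a known memoryless source on a finite alphabet and $0<\varepsilon<1$, the least mean codeword length with error probability at most $\varepsilon$ is
$$(1-\varepsilon)nH-\sqrt{\frac{nV}{2\pi}}\,e^{-Q^{-1}(\varepsilon)^2/2}+O(\log n).$$

## III. Finite Blocklength Bounds

In this section, $P$ is an arbitrary distribution on $\mathcal X^n$.

**Theorem 3.1 (Finite blocklength upper bound).** There is a deterministic code, depending only on $P$ and $\varepsilon$, such that for all $\beta\ge1$ and all $\delta$,
$$\varepsilon_n(P_\beta)\le\varepsilon,\qquad\eta_n(\delta|P_\beta)\le H^{\delta/(1-\varepsilon)}(P_\beta)+1.$$

*Proof.* List the support of $P$ as $\mathbf x_1,\mathbf x_2,\dots$ in order of nonincreasing probability. Put $\lambda=1/(1-\varepsilon)$ and $i_k=\lfloor(k-1)\lambda\rfloor+1$. These indices are distinct. Encode $\mathbf x_{i_k}$ by $u_k$ and every other sequence by $u_1$. Decode $u_k$ as $\mathbf x_{i_k}$.

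Let $f(r)=P_\beta(\mathbf x_{\lfloor r\rfloor+1})$ for $r\ge0$, with $f=0$ beyond the end of the list. This function is nonincreasing and has integral one. The probability of correct decoding is
$$\sum_{k\ge1}f((k-1)\lambda)\ge\lambda^{-1}\int_0^\infty f=1-\varepsilon.$$
With $M=K^{H^\alpha(P_\beta)}$, the probability of sending some $u_k$ with $k\ge M+2$ is
$$\sum_{k\ge M+2}f((k-1)\lambda)\le\lambda^{-1}\int_{M\lambda}^\infty f\le(1-\varepsilon)\alpha=\delta.$$
The claim follows from (2.1). ∎

**Remark 3.1 (Blind discarding).** Take any code without error and replace its codeword by $u_1$ with probability $\varepsilon$, independently of the input. For every source, the error probability is at most $\varepsilon$, and the overflow probability at each threshold $\eta\ge1$ is multiplied by $1-\varepsilon$. This is a familiar device; see, e.g., [15].

**Theorem 3.2 (Finite blocklength lower bound).** Let $0<w\le1$. Suppose that a code satisfies $\varepsilon_n(P_\beta)\le\varepsilon$ for all $\beta\in[1,1+w]$. Then, for some $\beta\in[1,1+w]$,

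$$\eta_n(\delta|P_\beta)\ge H^{\delta/(1-\varepsilon)}(P_\beta)-\frac{C(\varepsilon,\delta)}{w},\qquad C(\varepsilon,\delta):=1+2\log\frac{2}{\delta(1-\varepsilon-\delta)}.\tag{3.1}$$

The constant does not depend on $P$, on the alphabet or on $n$. We need two lemmas for the proof. Write $s_{ij}:=\mathbf 1\{i>j\}-\alpha$.

**Lemma 3.1.** Let $p_1\ge\dots\ge p_m>0$ and $\beta_0\ge\dots\ge\beta_m$. There is a probability vector $(\pi_0,\dots,\pi_m)$ such that

$$\sum_{j=0}^m\pi_j\,s_{ij}\,p_i^{\beta_j}=0\qquad(1\le i\le m).\tag{3.2}$$

*Proof.* We use the Knaster–Kuratowski–Mazurkiewicz lemma [16]. It states that closed subsets $F_0,\dots,F_m$ of the probability simplex have a common point if every $\pi$ belongs to some $F_j$ with $\pi_j>0$.

Define the continuous functions $v_0=0$, $v_{m+1}=1$ and
$$v_i(\pi)=\frac{\sum_{j<i}\pi_jp_i^{\beta_j}}{\sum_j\pi_jp_i^{\beta_j}}\qquad(1\le i\le m).$$
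Let $F_j=\{\pi:v_j\le\alpha\le v_{j+1}\}$. Given $\pi$, take the least $j$ with $v_{j+1}\ge\alpha$. Then $v_j<\alpha\le v_{j+1}$, so $\pi\in F_j$.

Suppose that $\pi_j=0$. If $j=0$, then $v_1=0$, and if $j=m$, then $v_m=1$. Both are impossible. For the other values of $j$, put
$$A(t)=\sum_{k<j}\pi_kt^{\beta_k-\beta_j},\qquad B(t)=\sum_{k>j}\pi_kt^{\beta_k-\beta_j}.$$
Since $A$ is nondecreasing and $B$ is nonincreasing, $A/(A+B)$ is nondecreasing. Its values at $p_j$ and $p_{j+1}$ are $v_j$ and $v_{j+1}$. Hence $v_{j+1}\le v_j$, a contradiction.

Thus the sets $F_j$ have a common point. There $v_1=\dots=v_m=\alpha$, which is (3.2). ∎

The next lemma turns an ordering of quantiles, valid for a range of exponents, into an inequality between power sums.

**Lemma 3.2.** Let $p_1\ge p_2\ge\dots\ge0$ be summable with $p_1>0$. Let $h\ge0$ be bounded and integrable on $(0,\infty)$. Put $b=1+w$ and
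$$Z(\beta)=\sum_ip_i^\beta,\qquad T_j(\beta)=\frac{\sum_{i>j}p_i^\beta}{Z(\beta)},\qquad Y(\beta)=\int_0^\infty h^\beta.$$
Assume that, for all integers $j\ge0$ and all $\beta\in[1,b]$,

$$T_j(\beta)\le\alpha\quad\Longrightarrow\quad\int_j^\infty h^\beta\le\alpha Y(\beta).\tag{3.3}$$

Then

$$(1-\alpha)\frac{Y(1)}{Z(1)}\le\frac1\alpha\,\frac{Y(b)}{Z(b)}+\frac we.\tag{3.4}$$

*Proof.* Assume first that $p_m>0=p_{m+1}$ and that $h$ vanishes on $(m,\infty)$.

*Step 1: choice of the weights.* The function $T_j(\beta)$ is nonincreasing in $j$ and continuous in $\beta$. It is also nonincreasing in $\beta$, as is seen for $1\le j\le m$ by dividing all terms by $p_j^\beta$. For $0\le j\le m$, put
$$\beta_j=\max\big(\{1\}\cup\{\beta\in[1,b]:T_j(\beta)\ge\alpha\}\big),$$
$$a_j=\sum_{i=1}^ms_{ij}p_i^{\beta_j}=Z(\beta_j)\,(T_j(\beta_j)-\alpha).$$
Then $\beta_0\ge\dots\ge\beta_m$. The indices fall into three classes:

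- On $\mathcal L=\{j:T_j(b)>\alpha\}$, which contains $0$, we have $\beta_j=b$ and $a_j>0$.
- On $\mathcal R=\{j:T_j(1)<\alpha\}$, which contains $m$, we have $\beta_j=1$ and $a_j<0$.
- For all other $j$, we have $a_j=0$.

Take $\pi$ from Lemma 3.1. Summing (3.2) over $i$ gives
$$J:=\sum_{j\in\mathcal L}\pi_ja_j=-\sum_{j\in\mathcal R}\pi_ja_j.$$
The cases $i=1$ and $i=m$ of (3.2) read
$$\pi_0p_1^b=\alpha\sum_j\pi_jp_1^{\beta_j},\qquad\pi_mp_m=(1-\alpha)\sum_j\pi_jp_m^{\beta_j}.$$
Therefore $\pi_0>0$, $\pi_0\ge\alpha\pi(\mathcal L)$ and $\pi_m\ge(1-\alpha)\pi(\mathcal R)$. Since $a_0=(1-\alpha)Z(b)$, and $-a_j\le\alpha Z(1)$ on $\mathcal R$, we obtain

$$0<\alpha(1-\alpha)\,\pi(\mathcal L)\,Z(b)\le J\le\frac{\alpha}{1-\alpha}\,\pi_m\,Z(1).\tag{3.5}$$

*Step 2: an upper bound.* Consider
$$\Sigma:=\sum_j\pi_j\Big(\int_j^mh^{\beta_j}-\alpha Y(\beta_j)\Big).$$
For $j\in\mathcal L$ the bracket is at most $(1-\alpha)Y(b)$. For $j\notin\mathcal L$ it is nonpositive by (3.3), and for $j=m$ it equals $-\alpha Y(1)$. By (3.5),

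$$\Sigma\le(1-\alpha)\pi(\mathcal L)Y(b)-\alpha\pi_mY(1)\le J\Big(\frac{Y(b)}{\alpha Z(b)}-(1-\alpha)\frac{Y(1)}{Z(1)}\Big).\tag{3.6}$$

*Step 3: a lower bound.* We can also write
$$\Sigma=\sum_{i=1}^m\int_{i-1}^i\sum_j\pi_js_{ij}h(r)^{\beta_j}\,dr.$$
Fix $r\in(i-1,i)$ and put $y=h(r)/p_i$. On $\beta\ge1$, the derivative of $\beta\mapsto y^\beta$ is at least $-1/e$. Moreover, $s_{ij}(\beta_j-\beta_i)\ge0$ for every $j$. Using these two facts, and (3.2) in the first and last steps, we get

$$\begin{aligned}\sum_j\pi_js_{ij}h(r)^{\beta_j}&=\sum_j\pi_js_{ij}p_i^{\beta_j}\,(y^{\beta_j}-y^{\beta_i})\\&\ge-\frac1e\sum_j\pi_js_{ij}p_i^{\beta_j}\,(\beta_j-\beta_i)=-\frac1e\sum_j\pi_js_{ij}p_i^{\beta_j}\,\beta_j.\end{aligned}$$

Summing over $i$ yields
$$\Sigma\ge-\frac1e\sum_j\pi_j\beta_ja_j=-\frac{bJ-J}{e}=-\frac{wJ}{e}.$$
Together with (3.6) and $J>0$, this proves (3.4) in the finite case.

*Step 4: the general case.* Fix $N$ and replace $h$ by $h\mathbf 1_{(0,N]}$. This preserves (3.3) and makes its conclusion trivial for $j\ge N$.

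If $p$ has finite support, replace its zero entries by $N$ entries equal to a small $\zeta>0$. Otherwise, replace $p_{N+1},p_{N+2},\dots$ by $\lceil\sum_{i>N}p_i/p_N\rceil$ copies of $p_N$. Neither operation decreases $T_j(\beta)$ for $j\le N$ and $\beta\ge1$. Hence (3.3) still holds, and the finite case applies. As $\zeta\to0$ and then $N\to\infty$, the modified values of $Y$ and $Z$ converge to the original ones. ∎

*Proof of Theorem 3.2.* Put $\Delta=C(\varepsilon,\delta)/w$, $S=K^{\Delta-1}$ and $b=1+w$. Suppose that $\eta_n(\delta|P_\beta)<H^\alpha(P_\beta)-\Delta$ for all $\beta\in[1,b]$.

Let $p_1\ge p_2\ge\cdots$ be the probabilities of $P$. Put $\mathbf y_k=\psi_n(u_k)$ and $t_k=\Pr\{\varphi_n(\mathbf y_k)=u_k\}$. Define
$$h(r)=S^{-1/b}P(\mathbf y_k)\quad\text{for }S(k-1)<r\le S(k-1+t_k),\quad k\ge1,$$
and $h=0$ elsewhere. The probability of correct decoding under $P_\beta$ is $\sum_kt_kP_\beta(\mathbf y_k)$. Therefore
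$$Y(\beta)=S^{1-\beta/b}\,Z(\beta)\,(1-\varepsilon_n(P_\beta)).$$

We check (3.3). Let $T_j(\beta)\le\alpha$ and write $\eta=\eta_n(\delta|P_\beta)$. Then $j\ge K^{H^\alpha(P_\beta)}\ge SK^{\eta+1}$. By (2.1), every $k$ with $l(u_k)\le\eta$ satisfies $Sk\le j$. Thus only overflowing codewords contribute to $h$ on $(j,\infty)$, and
$$\int_j^\infty h^\beta\le S^{1-\beta/b}Z(\beta)\,\delta\le\alpha Y(\beta).$$

Since $(1-\alpha)(1-\varepsilon)=1-\varepsilon-\delta$, Lemma 3.2 now gives
$$(1-\varepsilon-\delta)\,S^{w/b}\le\frac1\alpha+\frac we<\frac2\delta.$$
Hence $\Delta<1+\frac bw\log\frac2{\delta(1-\varepsilon-\delta)}\le C(\varepsilon,\delta)/w$, a contradiction. ∎

## IV. Second-Order Thresholds for General Sources

Theorem 3.2 finds one unfavorable source at each blocklength. We now show that a fixed code sequence obeys the corresponding asymptotic bound on almost every source.

**Theorem 4.1.** Let $\mathbf X$ be a general source with $H(X^n)=O(n)$. This condition always holds if $\mathcal X$ is finite.

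(a) For each $\varepsilon$, there is one deterministic code sequence that attains every $L>\overline H_{\delta/(1-\varepsilon)}(R|\mathbf X_\beta)$ on $\mathbf X_\beta$ at $(\varepsilon,\delta,R)$, for all $\beta\ge1$, $\delta$ and $R$.

(b) For every code sequence, the following holds for Lebesgue-almost every $\beta\ge1$. Whenever the sequence attains $L$ on $\mathbf X_\beta$ at some $(\varepsilon,\delta,R)$,
$$L\ge\overline H^*_{\delta/(1-\varepsilon)}(R|\mathbf X_\beta).$$

The two bounds coincide whenever the self-information of $\mathbf X_\beta$, centered by $nR$ and divided by $\sqrt n$, converges in distribution. Part (b) makes no assumption on the code, and $\varepsilon,\delta,R,L$ may depend on $\beta$.

For the proof, fix a code sequence. Let $\Omega$ be the countable set of tuples $\omega=(\varepsilon',\delta',\gamma,\kappa,N)$ of positive rationals with $\varepsilon'<1$ and $\delta'/(1-\varepsilon')<\gamma<1$. Call a distribution $P$ on $\mathcal X^n$ *$\omega$-good* if
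$$\varepsilon_n(P)\le\varepsilon',\qquad\eta_n(\delta'|P)\le H^\gamma(P)-\kappa\sqrt n.$$
Call a general source $\omega$-good if its $n$-th distribution is $\omega$-good for all $n\ge N$.

**Lemma 4.1.** (a) If the code sequence attains some $L<\overline H^*_\alpha(R|\mathbf X)$ on a general source $\mathbf X$ at $(\varepsilon,\delta,R)$, then $\mathbf X$ is $\omega$-good for some $\omega\in\Omega$.

(b) For each $\omega\in\Omega$, there are $A,\nu>0$ with the following property. For every $n\ge A^2$ and every $P$ on $\mathcal X^n$, some $P_\beta$ with $1\le\beta\le1+A/\sqrt n$ is at variational distance more than $\nu$ from every $\omega$-good distribution.

*Proof.* (a) Take a rational $\kappa>0$ with $L+2\kappa<\overline H^*_\alpha(R|\mathbf X)$. Then there is a rational $\gamma$ with
$$\alpha<\gamma<\liminf_{n\to\infty}\Pr\{-\log P_{X^n}(X^n)>nR+\sqrt n(L+2\kappa)\}.$$
By (2.3) with $s=\kappa\sqrt n$, we have $H^\gamma(P_{X^n})\ge nR+\sqrt n(L+\kappa)$ for large $n$. Choose rationals $\varepsilon'\in(\varepsilon,1)$ and $\delta'>\delta$ with $\delta'/(1-\varepsilon')<\gamma$. For large $n$, we have $\varepsilon_n(P_{X^n})\le\varepsilon'$ and $\eta_n(\delta'|P_{X^n})\le nR+\sqrt nL$, as required.

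(b) Choose $0<\nu<1-\varepsilon'$ so small that $\alpha':=(\delta'+\nu)/(1-\varepsilon'-\nu)\le\gamma-\nu$. Choose $A>C(\varepsilon'+\nu,\delta'+\nu)/\kappa$. If $P_\beta$ is within $\nu$ of an $\omega$-good $P'$, then $\varepsilon_n(P_\beta)\le\varepsilon'+\nu$ and
$$\eta_n(\delta'+\nu|P_\beta)\le\eta_n(\delta'|P')\le H^\gamma(P')-\kappa\sqrt n\le H^{\alpha'}(P_\beta)-\kappa\sqrt n.$$
By Theorem 3.2 with $w=A/\sqrt n$, this cannot hold for all $\beta\in[1,1+w]$. ∎

*Proof of Theorem 4.1.*

(Direct Part:) Use the codes of Theorem 3.1. Let $L>L'>\overline H_\alpha(R|\mathbf X_\beta)$ and $\delta<\delta'<1-\varepsilon$. By (2.2), for large $n$,
$$\eta_n(\delta'|(P_{X^n})_\beta)\le nR+\sqrt nL'+1\le nR+\sqrt nL.$$
Letting $\delta'\downarrow\delta$ proves (a).

(Converse Part:) Write $P_{n,\beta}=(P_{X^n})_\beta$. Fix $\omega\in\Omega$ and an integer $B>1$. Let $E$ be the Borel set of those $\beta\in[1,B]$ for which $\mathbf X_\beta$ is $\omega$-good. By Lemma 4.1(a), it suffices to prove that its Lebesgue measure $|E|$ is zero. Suppose that $|E|>0$.

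Let $m_n(\beta)=-\sum_{\mathbf x}P_{n,\beta}(\mathbf x)\ln P_{X^n}(\mathbf x)$. A direct computation gives

$$D(P_{n,\beta}\|P_{n,\beta'})+D(P_{n,\beta'}\|P_{n,\beta})=(\beta'-\beta)\,(m_n(\beta)-m_n(\beta')).\tag{4.1}$$

Hence $m_n$ is nonincreasing, and $0\le m_n\le m_n(1)\le cn$ for a constant $c$ and all large $n$.

Take $A$ from Lemma 4.1(b) and put $v=BA/\sqrt n$. Then
$$\int_E\big(m_n(\beta)-m_n(\beta+v)\big)\,d\beta\le\int_1^{1+v}m_n\le cnv.$$
By continuity of translation in $L^1$,
$$\int_E\big|[\beta,\beta+v]\setminus E\big|\,d\beta=\int_0^v|E\setminus(E-t)|\,dt=o(v).$$
Markov's inequality therefore gives $\beta_n\in E$ such that, with $I_n=[\beta_n,\beta_n+v]$,
$$m_n(\beta_n)-m_n(\beta_n+v)\le3cnv/|E|,\qquad|I_n\setminus E|=o(v).$$

Every $\beta\in I_n$ is thus within $o(v)$ of some $\beta'\in I_n\cap E$, uniformly in $\beta$. For such a pair, (4.1) is $o(nv^2)=o(1)$. By Pinsker's inequality, all the $P_{n,\beta}$ with $\beta\in I_n$ are within variational distance $o(1)$ of $\omega$-good distributions. They include all tilts of $P_{n,\beta_n}$ with exponents in $[1,1+A/\sqrt n]$. This contradicts Lemma 4.1(b). ∎

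## V. Application to Markov and Memoryless Sources

From now on, $2\le|\mathcal X|<\infty$. Let $\Theta$ be either the set of transition matrices on $\mathcal X$ with positive entries or the set of positive distributions on $\mathcal X$. Each set carries its natural Lebesgue measure. Let $\mathbf X_\theta=\{P_{n,\theta}\}$ be the corresponding stationary Markov or memoryless source, with entropy rate $H(\theta)>0$ and varentropy rate $V(\theta)$.

We use three standard facts (see [1]). The self-information $\imath=-\log P_{n,\theta}(X^n)$ has mean $nH(\theta)+O(1)$, its variance is $O(n)$, and $(\imath-nH(\theta))/\sqrt n$ converges in distribution to $\mathcal N(0,V(\theta))$. In particular,
$$\overline H_\gamma(H(\theta)|\mathbf X_\theta)=\overline H^*_\gamma(H(\theta)|\mathbf X_\theta)=\sqrt{V(\theta)}\,Q^{-1}(\gamma).$$

The *two-part code* sends the first symbol and the transition counts, followed by the index of $\mathbf x$ among the sequences sharing these data. It makes no error. Those sequences are equiprobable, so its length is at most $-\log P_{n,\theta}(\mathbf x)+O(\log n)$ for every $\theta$.

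**Lemma 5.1.** Fix $\theta\in\Theta$. As $\beta\to1$, there are $\theta_\beta\in\Theta$ with $\|\theta_\beta-\theta\|=O(|\beta-1|)$ such that $(P_{n,\theta})_\beta$ and $P_{n,\theta_\beta}$ are at variational distance $O(|\beta-1|)$, uniformly in $n$.

*Proof.* A tilt of a memoryless source is memoryless, so only the Markov case needs proof. Let $\theta=W$. The positive matrix $(W(x,x')^\beta)$ has a simple Perron eigenvalue $\lambda_\beta$. It has a right eigenvector $r_\beta$ that is smooth in $\beta$, with $r_1\equiv1$. Let $\theta_\beta$ be the transition matrix with entries
$$\frac{W(x,x')^\beta\,r_\beta(x')}{\lambda_\beta\,r_\beta(x)},$$
and let $\mu_\beta$ be its stationary distribution. Then
$$P_{n,\theta}(\mathbf x)^\beta=\lambda_\beta^{n-1}\,\frac{\mu_1(x_1)^\beta\,r_\beta(x_1)}{\mu_\beta(x_1)\,r_\beta(x_n)}\,P_{n,\theta_\beta}(\mathbf x).$$
The fraction is $1+O(|\beta-1|)$ uniformly in $n$ and $\mathbf x$. Normalizing proves the claim. ∎

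### A. Second-Order Optimum Thresholds

**Theorem 5.1.** (a) For each $\varepsilon$, there is one code sequence with $\varepsilon_n(P_{n,\theta})\le\varepsilon$ for all $n$ and $\theta$ that attains every
$$L>\sqrt{V(\theta)}\,Q^{-1}\Big(\frac\delta{1-\varepsilon}\Big)$$
on $\mathbf X_\theta$ at $(\varepsilon,\delta,H(\theta))$, for all $\theta\in\Theta$ and all $\delta$.

(b) For every code sequence and almost every $\theta\in\Theta$, no $L<\sqrt{V(\theta)}\,Q^{-1}(\delta/(1-\varepsilon))$ is attained on $\mathbf X_\theta$ at $(\varepsilon,\delta,H(\theta))$, for any $\varepsilon$ and $\delta$.

*Proof.* (Direct Part:) Apply blind discarding to the two-part code and use the central limit theorem.

(Converse Part:) By Lemma 4.1(a), it suffices to show that $E=\{\theta:\mathbf X_\theta\text{ is }\omega\text{-good}\}$ is null for each $\omega$. Otherwise $E$ has a Lebesgue density point $\theta\in\Theta$.

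Take $A$ from Lemma 4.1(b). For $1\le\beta\le1+A/\sqrt n$, the point $\theta_\beta$ is within $O(n^{-1/2})$ of $\theta$. By density, it is within $o(n^{-1/2})$ of some $\theta'\in E$, uniformly in $\beta$. Near $\theta$, the chain rule gives
$$D(P_{n,\theta_\beta}\|P_{n,\theta'})=O(n\|\theta_\beta-\theta'\|^2)=o(1).$$
By Pinsker's inequality and Lemma 5.1, all these tilts of $P_{n,\theta}$ are within $o(1)$ of $\omega$-good distributions. This contradicts Lemma 4.1(b). ∎

Comparing with Theorem 2.1, the price of universality for almost every source is
$$\sqrt{nV(\theta)}\,\Big[Q^{-1}\Big(\frac\delta{1-\varepsilon}\Big)-Q^{-1}(\varepsilon+\delta)\Big]$$
to the second order. It is positive whenever $\varepsilon>0$ and $V(\theta)>0$.

### B. Mean Codeword Length

The second-order gain in Theorem 2.2 is also lost, and here there are no exceptional sources.

**Theorem 5.2.** Suppose that $\varepsilon_n(P_{n,\theta})\le\varepsilon$ for all $n$ and all $\theta\in\Theta$. Then, for every $\theta\in\Theta$,
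$$\mathbb E_\theta\,l(\varphi_n(X^n))\ge(1-\varepsilon)nH(\theta)-O(\log n).$$
One such code sequence has mean length $(1-\varepsilon)nH(\theta)+O(\log n)$ for every $\theta$.

*Proof.* (Direct Part:) Use the code of Theorem 5.1(a).

(Converse Part:) Fix $\theta$ and write $P=P_{n,\theta}$. Let $l$ be the codeword length and $\mathcal C$ the event of correct decoding. We have $\imath\le c_0n$ for a constant $c_0$. At most $K^j$ sequences are decoded from codewords of length $j$. Hence

$$\Pr\{\mathcal C,\ l<\imath-2\log n\}\le\sum_{1\le j\le c_0n}K^j\cdot K^{-j}n^{-2}\le c_0/n.\tag{5.1}$$

It follows that $\mathbb E\,l\ge\mathbb E[\imath\mathbf 1_{\mathcal C}]-2\log n-c_0^2$.

Put $\bar\imath=\mathbb E\,\imath$ and $U=\imath/\bar\imath-1$. Then $U$ is bounded uniformly in $n$, $\mathbb EU=0$ and $\mathbb EU^2=O(1/n)$. For $\beta=1-1/(\bar\imath\ln K)$, we have $P_\beta=Pe^U/\mathbb Ee^U$. Since $e^U=1+U+O(U^2)$,
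$$1-\varepsilon_n(P_\beta)=\mathbb E[(1+U)\mathbf 1_{\mathcal C}]+O(1/n)=\frac{\mathbb E[\imath\mathbf 1_{\mathcal C}]}{\bar\imath}+O(1/n).$$
By Lemma 5.1, the left side is at least $1-\varepsilon-O(1/n)$. Thus $\mathbb E[\imath\mathbf 1_{\mathcal C}]\ge(1-\varepsilon)nH(\theta)-O(1)$. ∎

### C. Optimistic Thresholds

For a known source in $\Theta$, the ordinary and optimistic thresholds coincide. For universal codes they differ.

**Theorem 5.3.** One deterministic code sequence optimistically attains $\sqrt{V(\theta)}\,Q^{-1}(\varepsilon+\delta)$ on $\mathbf X_\theta$ at $(\varepsilon,\delta,H(\theta))$, for all $\theta$ with $V(\theta)>0$, all $\varepsilon>0$ and all $\delta$.

*Proof.* Let $g_n$ travel back and forth between $0$ and $\log|\mathcal X|+1$ infinitely often, with $|g_{n+1}-g_n|\le1/n$. Use the two-part code, but send $u_1$ whenever its length exceeds $ng_n$.

The sequence $g_n-H(\theta)-\sqrt{V(\theta)/n}\,Q^{-1}(\varepsilon)$ changes sign infinitely often and has increments $O(1/n)$. It is therefore $O(1/n)$ along a subsequence. By (5.1), the length of the two-part code is $\imath+O(\log n)$ with probability tending to one. Along that subsequence, the probability of discarding tends to $\varepsilon$, and the overflow probability tends to $(\varepsilon+\delta)-\varepsilon=\delta$. ∎

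## VI. Refinements for Stationary Memoryless Sources

In this section, $\Theta$ is the set of positive distributions on $\mathcal X$, and $d=|\mathcal X|-1$. Here $V(\theta)>0$ unless $\theta$ is uniform.

### A. Third-Order Optimum Thresholds

Put
$$\tau_n(\theta):=nH(\theta)+\sqrt{nV(\theta)}\,Q^{-1}\Big(\frac\delta{1-\varepsilon}\Big)+\frac{d-2}2\log n.$$
For $\varepsilon=0$, this is the expansion of Kosut and Sankar [7]. Our direct part and the use of a mixture in the converse follow their approach.

**Theorem 6.1.** Let $B\subset\Theta$ be compact, have nonempty interior, and not contain the uniform distribution. Then
$$\inf\ \sup_{\theta\in B}\big[\eta_n(\delta|P_{n,\theta})-\tau_n(\theta)\big]=O(1),$$
where the infimum is over codes with $\varepsilon_n(P_{n,\theta})\le\varepsilon$ for all $\theta\in B$.

*Proof.* Write $t$ for the type of $\mathbf x$. The positive constants $c,C$ below depend only on $B,\varepsilon,\delta,K$ and may change from line to line.

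(Direct Part:) Take a compact neighborhood $B'\subset\Theta$ of $B$ that avoids the uniform distribution. Assign $u_1,u_2,\dots$ first to the sequences with $t\in B'$, in order of increasing $H(t)$, and then to the rest.

By Stirling's formula, a type class with $t\in B'$ has at most $Cn^{-d/2}K^{nH(t)}$ elements. Also, $nH(t)$ lies in a given unit interval for at most $Cn^{d-1}$ types in $B'$. To see this, cover $B'$ by finitely many balls on each of which the derivative of $H$ in some lattice direction is bounded away from zero. In each ball, each of the $O(n^{d-1})$ lattice lines in that direction contributes $O(1)$ types.

Summing a geometric series, a sequence with $t\in B'$ has rank at most $Cn^{d/2-1}K^{nH(t)}$. Its codeword length is thus at most $-\log P_{n,\theta}(\mathbf x)+\frac{d-2}2\log n+C$. The event $t\notin B'$ has exponentially small probability, uniformly on $B$. The Berry–Esseen theorem now gives $\eta_n(\alpha|P_{n,\theta})\le\tau_n(\theta)+C$ on $B$. Blind discarding finishes this part.

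(Converse Part:) We may assume that $B$ is a ball. Suppose that $\eta_n(\delta|P_{n,\theta})\le\tau_n(\theta)-s$ on $B$, where $0\le s\le\sqrt n$. It suffices to prove that $s\le C$ for large $n$.

Draw $\theta$ uniformly from $B$, and then draw $X^n$ from $P_{n,\theta}$. With $l$ and $\mathcal C$ as before,

$$\Pr\{\mathcal C,\ l>\tau_n(\theta)-s\}\le\delta\le\alpha\Pr\{\mathcal C\}.\tag{6.1}$$

Given $X^n$, the parameter $\theta$ is independent of $(l,\mathcal C)$. Its conditional density on $B$ is proportional to $e^{-nD(t\|\theta)}$.

We first approximate this conditional law. Let $t\in B$ be at distance $\rho$ from the boundary of $B$, and put $g=\sqrt n(\theta-t)$. Taylor's formula on $B$ gives
$$nD(t\|\theta)=\frac12\sum_x\frac{g_x^2}{t_x}+O\Big(\frac{\|g\|^3}{\sqrt n}\Big),$$
$$\tau_n(\theta)-\tau_n(t)=\sqrt n\,\langle\nabla H(t),g\rangle+O(1+\|g\|^2).$$
Both $nD(t\|\theta)$ and its quadratic term are at least $\|g\|^2/2$. Hence the conditional law of $g$ is within variational distance $C(n^{-1/2}+e^{-n\rho^2/4})$ of the centered Gaussian law with covariance $\operatorname{diag}(t)-tt^{\mathsf T}$.

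Under that Gaussian law, $\langle\nabla H(t),g\rangle$ has variance $V(t)$. Moreover, for every $y$, the event
$$|\sqrt n\langle\nabla H(t),g\rangle-y|\le C(1+\|g\|^2)$$
has probability $O(n^{-1/2})$, uniformly in $y$. Indeed, its part in the shell $i-1\le\|g\|<i$ has volume $O(i^{d+1}/\sqrt n)$, and the density there is $O(e^{-(i-1)^2/2})$. Consequently, for all $y$,

$$\Pr\{\tau_n(\theta)-\tau_n(t)<y\mid X^n\}\ge Q\Big(\frac{-y}{\sqrt{nV(t)}}\Big)-C\big(n^{-1/2}+e^{-n\rho^2/4}\big).\tag{6.2}$$

Set $\rho=0$ when $t\notin B$. If $\theta$ is at distance $r$ from the boundary, Hoeffding's inequality gives $\rho\ge r/2$ except with probability $Ce^{-cnr^2}$. Since $r$ has a bounded density,

$$\Pr\{t\notin B\}\le\mathbb E\,e^{-n\rho^2/4}\le Cn^{-1/2}.\tag{6.3}$$

Next, put $\sigma=nH(t)+\frac{d-2}2\log n-l$. By Pinsker's inequality, $\Pr\{X^n=\mathbf x\}\le Cn^{-d/2}K^{-nH(t)}$. Only $O(n)$ lengths are compatible with $\sigma>0$. Counting codewords as in (5.1) therefore gives $\Pr\{\mathcal C,\sigma>y\}\le CK^{-y}$ for $y\ge0$. Hence

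$$\mathbb E[\sigma^+\mathbf 1_{\mathcal C}]\le C.\tag{6.4}$$

Apply (6.2) with $y=l+s-\tau_n(t)$. Its main term is
$$Q\Big(Q^{-1}(\alpha)-\frac{s-\sigma}{\sqrt{nV(t)}}\Big)\ge\alpha+\frac{cs-C\sigma^+}{\sqrt n}.$$
Integrating over $\mathcal C\cap\{t\in B\}$ and using (6.3) and (6.4), we obtain
$$\Pr\{\mathcal C,\ l>\tau_n(\theta)-s\}\ge\alpha\Pr\{\mathcal C\}+\frac{cs\,(1-\varepsilon-Cn^{-1/2})-C}{\sqrt n}.$$
Comparison with (6.1) gives $s\le C$ for large $n$. ∎

### B. The Optimum Threshold at One Prescribed Source

Theorem 5.1 allows a null set of exceptions. We now determine how well a code can do at one chosen source while keeping its error guarantee on all sources.

**Theorem 6.2.** Let $\theta\in\Theta$ be non-uniform and let $\varepsilon>0$. Consider code sequences with $\varepsilon_n(P_{n,\theta'})\le\varepsilon$ for all $n$ and all $\theta'\in\Theta$. The infimum of the values $L$ that they attain on $\mathbf X_\theta$ at $(\varepsilon,\delta,H(\theta))$ is $\sqrt{V(\theta)}\,z^\circ$, where
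$$z^\circ=\begin{cases}Q^{-1}(\delta)-2Q^{-1}\big(\frac{1-\varepsilon}2\big),&\varepsilon+2\delta\le1,\\[2pt] Q^{-1}(\varepsilon+\delta),&\varepsilon+2\delta>1.\end{cases}$$

*Proof.* Write $H,V$ for $H(\theta),V(\theta)$, and put
$$Z_n=\frac{-\log P_{n,\theta}(X^n)-nH}{\sqrt{nV}},\qquad a=Q^{-1}\Big(\frac{1-\varepsilon}2\Big),\qquad c=\max\{0,Q^{-1}(\delta)-a\}.$$
Let $G$ be standard Gaussian, so that $\Pr\{|G|\le a\}=\varepsilon$. In the first case, $Q(c+a)=\delta$ and $z^\circ=c-a$. In the second case, $c=0$ and $Q(a)<\delta$.

(Direct Part:) Fix $z>z^\circ$, and let $I=[c-a+\nu,c+a]$ with a small $\nu>0$. Assign codewords in order of decreasing $P_{n,\theta}$, so that $l\le-\log P_{n,\theta}+1$. Send $u_1$ instead when $Z_n\in I$ and $\|t-\theta\|\le n^{-1/4}$.

If $\|\theta'-\theta\|>2n^{-1/4}$, the probability of discarding under $\theta'$ tends to zero uniformly. For the remaining $\theta'$, the variance of $Z_n$ tends to one uniformly. The Berry–Esseen theorem then bounds that probability by $\Pr\{|G|\le a-\nu/2\}+o(1)$. Thus the error constraint holds for large $n$. For the finitely many other $n$, we discard nothing.

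The limit superior of the overflow probability at $nH+\sqrt{nV}z$ is at most
$$\Pr\{G>z,\ G\notin I\}=\begin{cases}Q(z)-\Pr\{G\in I\},&z<c-a+\nu,\\ Q(\max\{z,c+a\}),&\text{otherwise}.\end{cases}$$
In both cases of the theorem, this is at most $\delta$ when $\nu$ is small.

(Converse Part:) Suppose that $\sqrt Vz$ is attained, and let $z<z'<z^\circ$. Let $\xi(\mathbf x)$ be the conditional error probability given $\mathbf x$. By (2.1), the probability under $\theta$ of correct decoding without overflow and with $Z_n>z'$ is at most $K^{1-\sqrt{nV}(z'-z)}$. Therefore

$$\mathbb E_\theta[\xi\,\mathbf 1\{Z_n>z'\}]\ge Q(z')-\delta-o(1).\tag{6.5}$$

In the second case $Q(z')-\delta>\varepsilon$, which is a contradiction.

In the first case, $Q(z')-\delta=\Pr\{z'<G\le c+a\}$. Since $c\ge0$, we have pointwise
$$\big(\xi\,\mathbf 1\{Z_n>z'\}-\mathbf 1\{z'<Z_n\le c+a\}\big)\big(e^{cZ_n}-e^{c(c+a)}\big)\ge0.$$
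Taking expectations and using (6.5) gives
$$\mathbb E_\theta[\xi e^{cZ_n}]\ge\mathbb E[e^{cG}\mathbf 1\{z'<G\le c+a\}]-o(1).$$
The distribution proportional to $P_{n,\theta}\,e^{cZ_n}$ is $P_{n,\theta'}$ for some $\theta'\in\Theta$ depending on $n$. Since $\mathbb E_\theta e^{cZ_n}\to e^{c^2/2}$,
$$\varepsilon_n(P_{n,\theta'})\ge\Pr\{z'-c<G\le a\}-o(1).$$
As $z'-c<-a$, this exceeds $\varepsilon$ for large $n$, again a contradiction. ∎

**Remark 6.1.** If $\varepsilon>0$ and $\varepsilon+2\delta<1$, then $c>0$, so $z^\circ>Q^{-1}(\varepsilon+\delta)$. A code with a universal error guarantee then misses (1.1) on *every* non-uniform source in $\Theta$. For $\varepsilon=0.1$ and $\delta=0.01$, the coefficients of $\sqrt{nV}$ are as follows.

| Setting | Coefficient |
|---|---|
| Known source, (1.1) | 1.23 |
| One prescribed source with a universal error guarantee (Theorem 6.2) | 2.08 |
| Universal code (Theorems 5.1 and 6.1) | 2.29 |
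| No error allowed | 2.33 |

## VII. Concluding Remarks

For a known source, the error and overflow probabilities can be exchanged one for one. When the code must also serve the tilts of the source, an error probability $\varepsilon$ only reduces the overflow probability by the factor $1-\varepsilon$. Theorems 3.1 and 3.2 establish this for the worst tilt of any discrete distribution, up to a constant number of code symbols. The same lower bound yields the almost-everywhere converses for general, Markov and memoryless sources.

Two questions remain open here. The bounds of Theorem 4.1 need not coincide when the information spectrum does not converge. Also, the third-order converse of Theorem 6.1 is a minimax statement for memoryless sources, and we have not proved it for almost every source or for Markov classes.
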